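# Limits on the Convergence Rate of Penalty Methods for Strongly Convex Problems with Many Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental penalty methods minimize a smooth strongly convex function over $m$ linear inequalities by sampling one inequality per iteration. We determine their best convergence exponent when the constant in the rate may depend neither on $m$ nor on the dimension. The error is the mean squared KKT residual of the current iterate, with infeasibility averaged over the constraints. Under a uniform Slater condition, the Huber penalty method of Nedić and Tatarenko, run with a larger stepsize, attains $O(1/\sqrt k)$. Our main result is that no preset deterministic sequence of stepsizes and differentiable convex penalties improves the exponent $1/2$, even in the plane. Restarting the stepsize at random times gives $O(k^{-2/3}\log k)$. In unrestricted dimension, even adaptive stepsizes and penalties cannot improve the exponent $2/3$.

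## I. Introduction

The subject of this paper is the problem
$$
\text{minimize } f(x)\quad\text{subject to }\ \ell_i(x):=\langle a_i,x\rangle-b_i\le0,\quad i=1,\dots,m,\tag{1}
$$
where $f:\mathbb R^n\to\mathbb R$ is smooth and strongly convex, and $m$ is so large that only one constraint is inspected per iteration.

Random projection methods [4], [5] operate in this way, and so do incremental penalty methods. Building on [3], Nedić and Tatarenko [1] use one-sided Huber penalties with slope $\gamma_k=k^{1/4}$ and stepsize $1/k$. They give the rate $\mathbb E\|x_k-x^*\|^2=O(1/\sqrt k)$. Faster rates have followed. The same authors obtain $O(\ln^\epsilon k/k)$ in function values for averaged iterates [2]. Quadratic penalties are analyzed in [6], [7], and a nested softplus method with variance reduction in [8].

These guarantees depend on $m$, either directly or through a regularity constant or the norm of a dual solution. For instance, the estimate in [1] applies once $\gamma_k$ exceeds a multiple of $m$ times a Hoffman constant, which can take on the order of $m^4$ iterations. Some such dependence is unavoidable for $\|x_k-x^*\|$, because a single unseen constraint can move $x^*$. We therefore measure the error by the Karush–Kuhn–Tucker (KKT) residual, with infeasibility averaged over the constraints, and ask which rates hold uniformly in $m$.

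For problems with a uniform Slater margin, we prove the following about the mean squared residual of the current iterate.

1. With the penalty parameters of [1] and the stepsize $k^{-3/4}$, it is $O(1/\sqrt k)$, uniformly in $m$ and $n$ (Proposition 1).
2. No deterministic sequence of stepsizes and differentiable convex penalties, chosen independently of the $b_i$, has a better uniform exponent. More generally, a bound $O(k^{-\alpha})$ on the squared optimality residual and a bound $O(k^{-g})$ on the infeasibility, with $\alpha,g>0$, force $\frac32\alpha+g\le1$ (Proposition 3). The Huber method attains equality for every $\alpha\in[\frac12,\frac23)$.
3. Random restart times break this barrier and give $O(k^{-2/3}\log k)$ (Proposition 2). When $n$ is unrestricted, no rule for choosing stepsizes and penalties does better than $k^{-2/3}$ (Proposition 4).

The lower bounds are worst-case statements. They do not restrict the asymptotic rate on a fixed problem, and they do not cover averaged iterates or momentum. They also do not follow from lower bounds for noisy gradient oracles, since here $\nabla f$ is exact and each sample reveals a whole constraint. We know of no published lower bound of this kind for incremental penalty methods.

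Several ingredients come from earlier work. The upper bounds track a moving penalized minimizer, as in [1], and use the classical Slater bound on multipliers (see [11]). The balance between lag and noise is familiar from optimization under drift [9], although there the drift is imposed and here the method chooses it. Kornowski and Shamir [10] show that the last iterate of the subgradient method loses a logarithmic factor under every horizon-independent schedule. Our main proof shares their plan of bounding sums of stepsizes from both sides, but obtains the bounds differently. Randomized doubling is a standard device in online algorithms [12].

## II. Problem formulation and error measure

We normalize $\|a_i\|=1$ and write $[t]_+=\max\{t,0\}$. Let $\mathcal P(\mu,L,r,D)$ be the class of problems (1), with arbitrary $m$ and $n$, such that:

- $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz;
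- some point $\bar x$ satisfies $\ell_i(\bar x)\le-r<0$ for all $i$;
- $\bar x$ and the unconstrained minimizer of $f$ have norm at most $D$.

The lower bounds use only $\mathcal P_0=\mathcal P(\frac13,3,1,3)$.

A *penalty* is a nonnegative, nondecreasing, differentiable convex function on $\mathbb R$. Given penalties $\psi_k$ and stepsizes $s_k>0$, the incremental penalty method is
$$
x_1=0,\qquad x_{k+1}=x_k-s_k\big[\nabla f(x_k)+\psi_k'(\ell_{i_k}(x_k))\,a_{i_k}\big],\tag{2}
$$
where the indices $i_k$ are independent and uniform on $\{1,\dots,m\}$. The *Huber method* of [1] is the case $\psi_k=\gamma_kh_{\delta_k}$, where $h_\delta$ vanishes on $(-\infty,-\delta]$ and
$$
h_\delta'(t)=\min\Big\{1,\frac{[t+\delta]_+}{2\delta}\Big\}.
$$
Quadratic, softplus and exponential penalties are also included.

A schedule $\{(s_k,\psi_k)\}$ is *preset* if it is deterministic and does not depend on $b_1,\dots,b_m$. It may depend on $m$, $f$ and the vectors $a_i$, and it need not be monotone in $k$.

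The optimality residual and the average infeasibility are
$$
R(x)=\inf_{\lambda\ge0}\Big\{\Big\|\nabla f(x)+\sum_i\lambda_ia_i\Big\|+\sum_i\lambda_i[-\ell_i(x)]_+\Big\},\qquad H(x)=\frac1m\sum_i[\ell_i(x)]_+.
$$
The squared KKT residual is
$$
\mathcal E(x)=R(x)^2+H(x)^2.
$$
It vanishes exactly at the solution $x^*$.

In this section and the next, $C$ denotes constants that depend only on $\mu,L,r,D$ and on the chosen exponents. Put $\Delta=2LD^2$, so that $f(\bar x)-\min f\le\Delta$, and put $\Lambda=\Delta/r$. Let $z_\gamma$ be the minimizer of $f+\gamma H$.

**Lemma 1.** *For a problem in $\mathcal P(\mu,L,r,D)$ and $\gamma,\gamma'>0$:*

*(a) $\|\nabla f(z_\gamma)\|\le\Lambda$ and $\|z_\gamma\|\le D+\Lambda/\mu$. If $\gamma>m\Lambda$, then $z_\gamma=x^*$.*

*(b) $\mu\|z_{\gamma'}-z_\gamma\|\le\Lambda|\gamma'-\gamma|/\gamma$.*

*(c) For all $x$, we have $R(x)\le(L+\Lambda)\|x-z_\gamma\|$ and $H(x)\le\Delta/\gamma+\|x-z_\gamma\|$.*

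*Proof.* Write $z=z_\gamma$. By optimality, $\nabla f(z)+\sum_i\lambda_ia_i=0$ for some $\lambda_i\in[0,\gamma/m]$, where $\lambda_i=0$ if $\ell_i(z)<0$ and $\lambda_i=\gamma/m$ if $\ell_i(z)>0$. Hence
$$
\gamma H(z)+r\sum_i\lambda_i\le\sum_i\lambda_i\langle a_i,z-\bar x\rangle=\langle\nabla f(z),\bar x-z\rangle\le\Delta.
$$
Thus $\sum_i\lambda_i\le\Lambda$ and $H(z)\le\Delta/\gamma$, and the bounds in (a) follow. If $\gamma>m\Lambda$, then no $\lambda_i$ equals $\gamma/m$, so $z$ is feasible and satisfies the KKT conditions.

For (b), the vector $(1-\gamma'/\gamma)\nabla f(z)$ is a subgradient at $z$ of the $\mu$-strongly convex function $f+\gamma'H$.

For (c), use the same $\lambda$ in the definition of $R(x)$, and note that $[-\ell_i(x)]_+\le\|x-z\|$ whenever $\lambda_i>0$. The second bound holds because $H$ is 1-Lipschitz. ∎

Letting $\gamma\to\infty$ in (c) gives $\mathcal E(x)\le C\|x-x^*\|^2$. Up to a constant, our error measure is therefore no larger than that of [1].

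## III. Upper bounds with time-varying parameters

The obvious bound on the second moment of a sampled penalty gradient is $\gamma^2$. The next lemma effectively reduces it to $O(\gamma)$ by shifting the reference point toward $\bar x$.

**Lemma 2.** *Consider a problem in $\mathcal P(\mu,L,r,D)$. Let $\gamma\ge1$, $\delta>0$, $0<s\le\mu/(8L^2)$ and $2(\delta+s\gamma)/r\le\theta\le\frac12$. Put $y=(1-\theta)z_\gamma+\theta\bar x$. If $x^+$ results from one Huber step at $x$ with parameters $s,\gamma,\delta$, then for every $y'\in\mathbb R^n$,*
$$
\mathbb E\|x^+-y'\|^2\le\Big(1-\frac{\mu s}8\Big)\|x-y\|^2+Cs\theta+\frac Cs\|y'-y\|^2.
$$

*Proof.* Write $z=z_\gamma$, $\kappa_i=\frac\gamma mh_\delta'(\ell_i(x))$ and $\kappa=\sum_i\kappa_i$. The sampled gradient has mean $G=\nabla f(x)+\sum_i\kappa_ia_i$.

For all $t$ we have $(t+\delta)h_\delta'(t)\ge[t]_+$ and $0\le h_\delta'(t)\le1$. Since $-\nabla f(z)\in\gamma\,\partial H(z)$, it follows that
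$$
\sum_i\kappa_i\langle a_i,x-z\rangle\ge\gamma H(x)-\gamma H(z)-\delta\kappa\ge-\langle\nabla f(z),x-z\rangle-\delta\kappa.
$$
Hence $\langle G,x-z\rangle\ge\mu\|x-z\|^2-\delta\kappa$.

If $\kappa_i>0$, then $\ell_i(x)>-\delta\ge-r/2$. Hence $\langle G,x-\bar x\rangle\ge-\Delta+r\kappa/2$. Combining the two estimates with weights $1-\theta$ and $\theta$ gives
$$
\langle G,x-y\rangle\ge\frac\mu2\|x-z\|^2-\theta\Delta+s\gamma\kappa.
$$

The second moment of the sampled gradient is at most
$$
2\|\nabla f(x)\|^2+2\gamma\kappa\le4L^2\|x-z\|^2+4\Lambda^2+2\gamma\kappa.
$$
When we expand $\mathbb E\|x^+-y\|^2$, the terms containing $\kappa$ cancel, and we obtain
$$
\mathbb E\|x^+-y\|^2\le\|x-y\|^2-\frac{\mu s}2\|x-z\|^2+2s\theta\Delta+4s^2\Lambda^2.
$$
We have $\|x-z\|^2\ge\frac12\|x-y\|^2-\theta^2\|z-\bar x\|^2$ and $s\le r\theta/2$. The right-hand side is therefore at most $(1-\mu s/4)\|x-y\|^2+Cs\theta$. To finish, apply
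$$
\|x^+-y'\|^2\le\Big(1+\frac{\mu s}8\Big)\|x^+-y\|^2+\Big(1+\frac8{\mu s}\Big)\|y-y'\|^2.\qquad∎
$$

The first schedule requires no knowledge of the problem constants.

**Proposition 1.** *Let $\frac12\le\alpha<\frac23$ and $g=1-\frac32\alpha$. Run the Huber method with*
$$
\gamma_k=k^g,\qquad s_k=k^{-1+\alpha/2},\qquad0<\delta_k\le k^{-\alpha}.
$$
*For every problem in $\mathcal P(\mu,L,r,D)$ and all $k\ge1$,*
$$
\mathbb ER(x_k)^2\le Ck^{-\alpha},\qquad\mathbb EH(x_k)^2\le Ck^{-2g}.
$$
*Moreover, $\mathbb E\|x_k-x^*\|^2\le Ck^{-\alpha}$ for $k>(m\Lambda)^{1/g}$. In particular, $\alpha=\frac12$ gives $\gamma_k=k^{1/4}$, $s_k=k^{-3/4}$ and $\mathbb E\,\mathcal E(x_k)\le C/\sqrt k$.*

*Proof.* Note that $s_k\gamma_k=k^{-\alpha}$. Put
$$
\theta_k=4k^{-\alpha}/r,\qquad y_k=(1-\theta_k)z_{\gamma_k}+\theta_k\bar x,\qquad A_k=\mathbb E\|x_k-y_k\|^2.
$$
Lemma 1(a) and (b) give $\|y_{k+1}-y_k\|\le C/k$.

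Choose $k_1\le C$ so that, for $k\ge k_1$, Lemma 2 applies and $\mu s_k/16\ge1/k$. Since $1/(k^2s_k)=s_kk^{-\alpha}$, we get
$$
A_{k+1}\le(1-\mu s_k/8)A_k+Cs_kk^{-\alpha}\qquad\text{for }k\ge k_1.
$$
Also $A_{k_1}\le C$, because $\|x_{k+1}\|\le(1+L)\|x_k\|+LD+1$. For a sufficiently large constant $B$, the bound $A_k\le Bk^{-\alpha}$ implies
$$
A_{k+1}\le Bk^{-\alpha}(1-\mu s_k/16)\le B(k+1)^{-\alpha}.
$$
Hence $\mathbb E\|x_k-z_{\gamma_k}\|^2\le Ck^{-\alpha}$ for all $k$. The claims follow from Lemma 1 and $2g\le\alpha$. ∎

The second schedule keeps the slope constant within stages. Choose restart times
$$
T_l\in\{8^l,\dots,2\cdot8^l-1\},\qquad l\ge0,
$$
and let $J=128\max\{L^2/\mu^2,1/(\mu r)\}$. For $T_l\le k<T_{l+1}$, put
$$
\gamma_k=2^l,\qquad s_k=\frac{16}{\mu(k-T_l+J2^l)},\qquad\delta_k=s_k\gamma_k.\tag{3}
$$

**Proposition 2.** *Run the Huber method with (3) on a problem in $\mathcal P(\mu,L,r,D)$. For every fixed choice of restart times, $\mathbb E\,\mathcal E(x_{T_l})\le CT_l^{-2/3}$. If each $T_l$ is drawn uniformly from its range, independently of the sampled indices, then*
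$$
\mathbb E\,\mathcal E(x_k)\le Ck^{-2/3}(1+\log k)\qquad\text{for all }k\ge1.
$$

*Proof.* First fix the restart times, and let $B_l=\mathbb E\|x_{T_l}\|^2$. In stage $l$, write $\gamma=2^l$ and index the iterates by $t=k-T_l+J\gamma$.

Lemma 2 applies with $\theta_t=64\gamma/(\mu rt)$. The reference points $y_t=(1-\theta_t)z_\gamma+\theta_t\bar x$ satisfy $\|y_{t+1}-y_t\|\le C\gamma/t^2$. Since $t\ge\gamma$, the mean squared distance $A_t$ to $y_t$ obeys
$$
A_{t+1}\le(1-2/t)A_t+C\gamma/t^2.
$$
Induction from $t=J\gamma$ gives $A_t\le C(1+B_l)\gamma/t$.

The stage has length at least $8^l$, so $B_{l+1}\le C+C(1+B_l)4^{-l}$. As $B_0=0$, it follows that $\sup_lB_l\le C$. Lemma 1(c) now gives
$$
\mathbb E\,\mathcal E(x_k)\le C\Big(\frac{2^l}{k-T_l+1}+4^{-l}\Big)\qquad\text{for }T_l\le k\le T_{l+1}.\tag{4}
$$
Taking $k=T_{l+1}$ proves the first claim.

If $8^j\le k<8^{j+1}$, then $k$ lies in stage $j-1$ or stage $j$. For uniform $T_l$, the expectation of $\mathbf 1_{\{T_l\le k\}}/(k-T_l+1)$ is at most $8^{-l}(1+\log k)$. Averaging (4) over the restart times proves the second claim. ∎

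## IV. Lower bound for preset parameters

Throughout this section, suppose that a preset schedule satisfies
$$
\mathbb ER(x_k)^2\le C_0k^{-\alpha},\qquad\mathbb EH(x_k)\le C_0k^{-g}\tag{5}
$$
for all $k\ge1$ and all problems in $\mathcal P_0$ with $n=2$, where $\alpha,g>0$. Our aim is to show that $\frac32\alpha+g\le1$, and for this we may assume $\alpha,g\le1\le C_0$.

Two effects conflict. When a rarely sampled constraint comes into force, the iterate must travel parallel to its boundary. Only $\nabla f$ moves it in that direction, so a small residual requires large steps. Large steps, however, amplify the fluctuations in how often a constraint is sampled.

Fix an integer $K\ge1$, and set
$$
N=\lceil(64C_0K)^{1/g}\rceil,\qquad m=N!.
$$
In this section the constants $c,C>0$ and the meaning of "large" depend only on $C_0,\alpha,g$. In particular, they do not depend on $K$.

Write $x=(\sigma,\tau)$ and $w=\sigma-\tau$, and let
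$$
f(x)=\tfrac12\sigma^2+\tfrac12(\sigma-\tau)^2.
$$
Let $\beta\in[\frac12,1]$, and let $p\in(0,1)$ be a multiple of $1/m$. Take $pm$ copies of the constraint $\sigma\ge\beta$, and let all remaining constraints be $\sigma\ge-M$ with $M\ge0$. These problems belong to $\mathcal P_0$, with $\bar x=(3,0)$. They differ only in their right-hand sides, so they share one schedule. All normals are parallel to the $\sigma$-axis, and therefore
$$
R(x)\ge|w|,\qquad H(x)\ge p[\beta-\sigma]_+.
$$

Put $\phi_k=s_k\psi_k'$. This function is continuous, nonnegative and nondecreasing, and it tends to $0$ at $-\infty$. As $M\to\infty$, the iterates along each finite sample sequence converge to those of the recursion
$$
\sigma_{k+1}=\sigma_k-s_k(\sigma_k+w_k)+\xi_k\phi_k(\beta-\sigma_k),\qquad\tau_{k+1}=\tau_k+s_kw_k,\tag{6}
$$
started at the origin. Here the $\xi_k$ are independent Bernoulli variables with mean $p$. Passing to the limit in (5) and using Markov's inequality, we find that (6) satisfies
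$$
\mathbb Ew_k^2\le C_0k^{-\alpha},\qquad\text{and, if }\beta=1,\quad\mathbb P\{\sigma_k<\tfrac34\}\le\frac{4C_0k^{-g}}p.\tag{7}
$$
From now on we use only (6) and (7).

**Lemma 3.** *Under (5), the following hold.*

*(a) $\phi_k(1)\le C\sqrt k$ for $2\le k\le N$.*

*(b) There is $k_0\le C$ such that $s_k\le\frac1{12}$ for all $k\ge k_0$.*

*(c) If $K$ is large, then $\sum_{k=K}^{N-1}s_kk^{-\alpha/2}\ge c$.*

*Proof.* Take $\beta=1$ throughout.

(a) Let $p=1/k$. With probability at least $1/(ek)$, the first nonzero $\xi_j$ is $\xi_k$. In that case $w_{k+1}=\phi_k(1)$. Now apply (7).

(b) Let $p=\frac12$. For large $k$, the event $\{\sigma_k\ge\frac34,\ |w_k|\le\frac18,\ \xi_k=0\}$ has probability at least $\frac14$. On this event,
$$
w_k-w_{k+1}=s_k(\sigma_k+2w_k)\ge s_k/2.
$$
Thus $s_k/8\le\mathbb E|w_k|+\mathbb E|w_{k+1}|\le Ck^{-\alpha/2}$.

(c) Let $p=1/(4K)$. Each of the events $\{\xi_1=\dots=\xi_{K-1}=0\}$ and $\{\sigma_N\ge\frac34\}$ has probability at least $\frac34$. On their intersection $\tau_K=0$, and so
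$$
\tfrac34\le\sigma_N=w_N+\sum_{k=K}^{N-1}s_kw_k.
$$
Taking absolute values and expectations gives
$$
\tfrac38\le\sqrt{C_0}\Big(N^{-\alpha/2}+\sum_{k=K}^{N-1}s_kk^{-\alpha/2}\Big).\qquad∎
$$

The next lemma bounds the stepsizes from above, and it is the main step. A steep penalty could damp the sampling fluctuations. We find a violation level near which the penalties are not steep, and then choose a problem whose forces balance at that level.

We use the Marcinkiewicz–Zygmund inequality [13, Section 10.3]: for independent integrable random variables $X_j$ with mean zero,
$$
\mathbb E\Big|\sum_jX_j\Big|\ge c\,\mathbb E\Big(\sum_jX_j^2\Big)^{1/2},\tag{8}
$$
where $c>0$ is an absolute constant.

**Lemma 4.** *Assume (5). Let $u$ be large, let $u<v\le\min\{2u,N\}$, and suppose that $S=\sum_{j=u}^{v-1}s_j\in[\frac1{12},\frac16]$. Then*
$$
v-u\ge c\,u^{\alpha+g}/\log u.
$$

*Proof.* Sums over $j$ run from $u$ to $v-1$. Put
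$$
\rho=u^{-\alpha/2},\qquad\Phi(t)=\sum_j\phi_j(t).
$$
We will use two problems, both with $p\le Cu^{-g}$. In each, we condition on $\xi_1=\dots=\xi_{k_0-1}=0$. For large $u$ this event has probability at least $\frac12$. The conditioning therefore at most doubles the bounds (7), and it leaves the law of the later $\xi_j$ unchanged.

After conditioning, $x_{k_0}=0$. From (6),
$$
\sigma_{j+1}\ge(1-2s_j)\sigma_j+s_j\tau_j,\qquad\tau_{j+1}=(1-s_j)\tau_j+s_j\sigma_j.
$$
Lemma 3(b) then gives
$$
\sigma_j,\tau_j\ge0,\qquad\sigma_{j+1}\ge(1-2s_j)\sigma_j\qquad\text{for }j\ge k_0.\tag{9}
$$

Let $d_j=|\sigma_j-\sigma_u|$. Since $\sigma_j-\sigma_u=w_j-w_u+\sum_{l=u}^{j-1}s_lw_l$, there is a constant $C_1$ such that
$$
\mathbb Ed_j^2\le C_1^2\rho^2\qquad\text{for }u\le j\le v.\tag{10}
$$
Let $W=\sum_j\xi_j\phi_j(\beta-\sigma_j)$ be the total displacement caused by the penalty. By (6), $W=\sigma_v-\sigma_u+\sum_js_j(\sigma_j+w_j)$. Hence
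$$
\mathbb E|W-S\sigma_u|\le C\rho.\tag{11}
$$

*Step 1: the size of $\Phi$.* Take $\beta=1$ and $p=1/\lfloor u^g/(16C_0)\rfloor$. The event $\{\sigma_u\ge\frac34\}$ has probability at least $\frac12$. On it, (9) gives $\sigma_j\ge(1-2S)\sigma_u\ge\frac12$ for $u\le j<v$, and so $W\le\sum_j\xi_j\phi_j(\frac12)$. By (11),
$$
p\,\Phi(\tfrac12)\ge\tfrac38S-C\rho\ge c.
$$
Together with Lemma 3(a), this shows that for large $u$,
$$
1\le cu^g\le\Phi(\tfrac12)\le\Phi(1)\le u^2.\tag{12}
$$

*Step 2: choice of the second problem.* Divide $[\frac12,1]$ into $\lceil2\log u\rceil$ intervals of equal length $2\eta$. By (12), one of them, say $[\beta-2\eta,\beta]$, satisfies
$$
\Phi(\beta)\le e\,\Phi(\beta-2\eta).
$$
This fixes $\beta$. Define $\bar\phi_j(t)=\phi_j(\min\{t,\beta\})$ and $\bar\Phi=\sum_j\bar\phi_j$.

Let $Y$ be a positive random variable with $\mathbb P\{Y>y\}=\min\{1,C_1^2\rho^2/y^2\}$, so that $\mathbb EY=2C_1\rho$. Put
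$$
\Omega(t)=\mathbb E\big[\bar\Phi(t+Y)-\bar\Phi(t-Y)\big]\ge0.
$$
The function $\bar\Phi$ increases from $0$ to $\Phi(\beta)$, so Fubini's theorem gives
$$
\int_{\mathbb R}\Omega(t)\,dt=2\,\mathbb EY\,\Phi(\beta)=4C_1\rho\,\Phi(\beta).
$$
Consequently, some $t_0\in[\beta-2\eta,\beta-\eta]$ satisfies $\Omega(t_0)\le C\rho\,\Phi(t_0)/\eta$.

Put $\bar\sigma=\beta-t_0\in[\eta,2\eta]$. Let $p$ be the largest multiple of $1/m$ with $p\,\Phi(t_0)\le S\bar\sigma$. Using (12) and $u^2/m\le\rho$, we obtain
$$
0\le S\bar\sigma-p\,\Phi(t_0)\le\rho,\qquad0<p\le C\eta u^{-g},\qquad p\,\Omega(t_0)\le C\rho.\tag{13}
$$
The rest of the proof concerns (6) with these values of $\beta$ and $p$.

*Step 3: the sampling fluctuation must be small.* Define
$$
Z=\sum_j\xi_j\phi_j(t_0),\qquad U=\sum_j\xi_j\big[\bar\phi_j(t_0+d_j)-\bar\phi_j(t_0-d_j)\big].
$$
By (10) and Markov's inequality, each $d_j$ is stochastically dominated by $Y$. The bracket is nondecreasing in $d_j$, and $\xi_j$ is independent of $d_j$. Hence
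$$
\mathbb EU\le p\,\Omega(t_0)\le C\rho.
$$

Since $\sigma_j\ge0$, we may replace $\phi_j$ by $\bar\phi_j$ in the definition of $W$. Recall also that $\mathbb EZ=p\,\Phi(t_0)$. There are two cases.

- If $\sigma_u\ge\bar\sigma$, then $\beta-\sigma_j\le t_0+d_j$, so $W\le Z+U$. By (13),
$$
\mathbb EZ-Z\le|W-S\sigma_u|+U.
$$
- If $\sigma_u<\bar\sigma$, then $\beta-\sigma_j\ge t_0-d_j$, so $W\ge Z-U$. By (13),
$$
Z-\mathbb EZ\le|W-S\sigma_u|+U+\rho.
$$

Therefore
$$
\mathbf 1_{\{\sigma_u\ge\bar\sigma\}}[\mathbb EZ-Z]_++\mathbf 1_{\{\sigma_u<\bar\sigma\}}[Z-\mathbb EZ]_+\le|W-S\sigma_u|+U+\rho.
$$
The variable $Z$ is independent of $\sigma_u$, and both positive parts have mean $\frac12\mathbb E|Z-\mathbb EZ|$. Taking expectations and using (11), we get
$$
\mathbb E|Z-\mathbb EZ|\le C\rho.\tag{14}
$$

*Step 4: a small fluctuation requires many samples.* Let $\nu=\sum_j\xi_j$, and read $0/0$ as $0$. Since $p\le\frac12$, we have $(\xi_j-p)^2\ge\xi_j/4$. By (8) and the Cauchy–Schwarz inequality,
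$$
\mathbb E|Z-\mathbb EZ|\ge c\,\mathbb E\Big(\sum_j\xi_j\phi_j(t_0)^2\Big)^{1/2}\ge c\,\mathbb E\frac Z{\sqrt\nu}.
$$
Conditioning on $\xi_j=1$ and applying Jensen's inequality gives $\mathbb E[\xi_j/\sqrt\nu]\ge p/\sqrt{1+p(v-u)}$. With (13) and (14), this yields
$$
C\rho\ge\frac{p\,\Phi(t_0)}{\sqrt{1+p(v-u)}}\ge\frac{\eta/12-\rho}{\sqrt{1+p(v-u)}}.
$$
Since $\eta$ is of order $1/\log u$, we conclude that $p(v-u)\ge c\eta^2u^\alpha$ for large $u$. The bound $p\le C\eta u^{-g}$ completes the proof. ∎

Lemmas 3 and 4 together give the main result.

**Proposition 3.** *Suppose that method (2), with a preset schedule, satisfies (5) with $\alpha,g>0$ for all $k\ge1$ and all problems in $\mathcal P_0$ with $n=2$. Then*
$$
\tfrac32\alpha+g\le1.
$$
*In particular, there are no $\epsilon>0$, constant $C$ and preset schedule such that $\mathbb E\,\mathcal E(x_k)\le Ck^{-1/2-\epsilon}$ for all $k$ and all these problems.*

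*Proof.* Let $u$ be large. By Lemma 3(b), the integers in $[u,\min\{2u,N\})$ can be split into consecutive blocks whose stepsize sums lie in $[\frac1{12},\frac16]$, and a remainder whose sum is below $\frac1{12}$. By Lemma 4, there are at most $Cu^{1-\alpha-g}\log u$ such blocks. Summing over $u=K,2K,4K,\dots$ gives
$$
\sum_{k=K}^{N-1}s_kk^{-\alpha/2}\le C\sum_{u\in\{K,2K,4K,\dots\}}\Big(u^{-\alpha/2}+u^{1-\frac32\alpha-g}\log u\Big).
$$
If $\frac32\alpha+g>1$, the right-hand side tends to $0$ as $K\to\infty$. This contradicts Lemma 3(c).

Finally, a bound $\mathbb E\,\mathcal E(x_k)\le Ck^{-\alpha}$ implies (5) with $g=\alpha/2$, by Jensen's inequality. Hence $2\alpha\le1$. ∎

The proof has two further consequences for the method of [1]. First, by Lemma 3(c), the stepsize $s_k=1/k$ cannot satisfy (5) for any $\alpha,g>0$, so the change of stepsize in Proposition 1 is needed.

Second, let $x_k^*$ minimize $f+\frac1m\sum_i\psi_k\circ\ell_i$. In our examples this point has $w=0$, so $w_k^2\le2\|x_k-x_k^*\|^2$. Thus the inequality $\frac32\alpha+g\le1$ also holds when $R(x_k)^2$ in (5) is replaced by $\|x_k-x_k^*\|^2$, the tracking error on which the analysis in [1] is built.

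## V. Lower bound for adaptive parameters

We now allow any iteration of the form
$$
x_1=0,\qquad x_{k+1}=x_k-s_k\nabla f(x_k)-\pi_ka_{i_k},\tag{15}
$$
with independent uniform indices. The real numbers $s_k$ and $\pi_k$ may be random and may depend on the whole problem and on all the indices. In this section $c$ denotes positive absolute constants.

Gradient steps on a quadratic generate polynomials with real roots. Such polynomials cannot be nearly constant in the following sense.

**Lemma 5.** *Let $P$ be a real polynomial with only real roots and $P(0)=0$. For every $\lambda\in\mathbb R$,*
$$
\int_1^2(P(q)-\lambda)^2\,dq\ge c\int_1^2P(q)^2\,dq.
$$

*Proof.* We may assume $P\not\equiv0$ and $\lambda\ne0$. Cut $[1,2]$ at the roots of $P$, and let $I$ be one of the resulting intervals. Every point of $I$ is within distance $2|I|$ of a root, namely an endpoint of $I$, or $0$ if $I=[1,2]$. Denoting the roots by $r_j$, we have in the interior of $I$
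$$
(\log|P|)''(q)=-\sum_j(q-r_j)^{-2}\le-\frac1{4|I|^2}.
$$
Hence, for $q$ in the open middle third of $I$,
$$
|P(q-|I|/3)|\,|P(q+|I|/3)|\le e^{-1/36}P(q)^2.
$$
Since $(199/201)^2>e^{-1/36}$, one of these three values of $P$ differs from $\lambda$ by at least $|\lambda|/200$. Integrating over the middle thirds and summing over the intervals gives $\int_1^2(P-\lambda)^2\ge c\lambda^2$. The claim follows from $P^2\le2(P-\lambda)^2+2\lambda^2$. ∎

**Proposition 4.** *For every $k\ge2$ there is a problem in $\mathcal P_0$, with $m$ and $n$ depending on $k$, on which every iteration (15) satisfies*
$$
\mathbb P\{\mathcal E(x_k)\ge ck^{-2/3}\}\ge\tfrac12.
$$

*Proof.* Let $Q$ be the diagonal matrix of the $k$ Gauss–Legendre nodes on $[1,2]$. Let $\omega\in\mathbb R^k$ be the vector of square roots of the corresponding weights. Then $\|\omega\|=1$, and
$$
\|P(Q)\omega\|^2=\int_1^2P(q)^2\,dq\qquad\text{whenever }\deg P\le k-1.\tag{16}
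$$

Put $m_0=2k^2$, $p=1/\lceil k^{1/3}\rceil$ and $m=m_0/p$. The variable consists of blocks $x^{(0)},\dots,x^{(m_0)}\in\mathbb R^k$ and a scalar $\zeta$. The objective is
$$
f(x)=\tfrac12\zeta^2+\tfrac12\sum_{i=0}^{m_0}\langle x^{(i)},Qx^{(i)}\rangle.
$$
The first $m_0$ constraints are
$$
\ell_i(x)=\frac{1-\langle\omega,x^{(0)}+x^{(i)}\rangle}{\sqrt2}\le0,
$$
and all the others are $\zeta\ge-1$. The point with $x^{(0)}=3\omega$ and all other coordinates zero shows that this problem belongs to $\mathcal P_0$.

With probability at least $\frac12$, the indices $i_1,\dots,i_{k-1}$ are distinct and at most $4pk$ of them lie in $\{1,\dots,m_0\}$. Indeed, each condition fails with probability at most $\frac14$, by a union bound and by Markov's inequality, respectively. We work on this event and write $x=x_k$.

By linearity of (15), $x^{(0)}=\sum_{i\ge1}x^{(i)}$. A block whose constraint has not been sampled is zero. If $i=i_j\le m_0$, then
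$$
Qx^{(i)}=P(Q)\omega,\qquad P(q)=\frac{\pi_j}{\sqrt2}\,q\prod_{l=j+1}^{k-1}(1-s_lq).
$$
Only the $i$-th constraint involves block $i\ge1$. By Lemma 5, (16) and the Cauchy–Schwarz inequality,
$$
R(x)^2\ge\sum_{i\ge1}\min_{\lambda\in\mathbb R}\|Qx^{(i)}-\lambda\omega\|^2\ge c\sum_{i\ge1}\|x^{(i)}\|^2\ge\frac{c\,\|x^{(0)}\|^2}{4pk}.
$$

If $\|x^{(0)}\|\ge\frac12$, this is at least $ck^{-2/3}$. Otherwise, at least $m_0/2$ unsampled constraints are each violated by $1/(2\sqrt2)$ or more. In that case $H(x)^2\ge p^2/32\ge ck^{-2/3}$. ∎

## VI. Conclusion

For smooth strongly convex problems with a uniform Slater margin, we have found the best exponents, uniform in $m$ and $n$, for the mean squared KKT residual of the current iterate of an incremental penalty method. The exponent is $1/2$ for preset schedules and, up to a logarithm, $2/3$ for randomized or adaptive ones. Huber penalties attain both, so no other penalty in the class considered improves them. Two questions remain: whether the logarithm in Proposition 2 is necessary for randomized schedules, and whether the boundary $\frac32\alpha+g=1$ is also attained in (5) when $g>\frac14$.
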